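\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Davg}{\Delta_{\mathrm{avg}}}
\newcommand{\ALG}{\textnormal{\texttt{ALG}}}

\title{A Short Proof of Best-of-Both-Worlds Regret\\ for Bandits with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

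\begin{document}
\maketitle

\begin{abstract}
Schlisselberg, Lancewicki, Auer and Mansour (2025) showed that one algorithm for
$K$-armed bandits with arbitrary delays can have regret
$O(\sum_{i:\Delta_i>0}\log(T)/\Delta_i+\smax\Davg)$ on stochastic losses and
$\widetilde O(\sqrt{KT}+\sqrt D)$ on adversarial losses. Here $T$ is the horizon,
$\Davg$ is the average of the gaps $\Delta_i$, $D$ is the total delay, and $\smax$ is
the largest number of observations outstanding at one time.

We give a short, self-contained proof of this theorem in its strongest form, with no
$\log K$ factor on $\smax$, by analyzing a simpler algorithm. It runs successive
elimination, resamples eliminated arms according to one explicit formula, and switches
to an adversarial algorithm when its estimated regret becomes too large. The adversarial
bound then takes a few lines. The stochastic bound needs only two classical martingale
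inequalities.
\end{abstract}

\section{Introduction}

A learner often has to act before it has seen the outcomes of its earlier actions. In
multi-armed bandits (MAB), the price of this delay depends on how the losses are
generated. For stochastic losses it is governed by the number $\smax$ of outstanding
observations \citep{joulani2013}. For adversarial losses it is roughly the square root
of the total delay $D$ \citep{thune2019,bistritz2019,zimmert2020}.

A \emph{best-of-both-worlds} (BoBW) algorithm pays the right price without being told
the regime. After the first delayed BoBW bounds of \citet{masoudian2022,masoudian2024},
near-optimal bounds in both regimes were obtained by \citet{slam2025}. Given any
adversarial algorithm \ALG{} with regret $R_{\ALG}$, they construct an algorithm whose
regret is
\begin{equation}\label{eq:main}
O\Big(\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}+\smax\Davg\Big)
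\qquad\text{and}\qquad
O\big(\sqrt{KT\log T}+\smax+R_{\ALG}\big)
\end{equation}
in the stochastic and adversarial regimes, respectively. These are their Theorems 4.1
and 5.1, as sharpened in their Appendix F.

We know of no other proof of \eqref{eq:main}, and theirs is long. Their algorithm,
Delayed SAPO, tests each eliminated arm in phases that double or halve in length. It
counts failed phases, and it stores late samples in ``probability banks'' until a
matching phase comes up. The adversarial analysis uses a backward induction to offset
failed phases against successful ones. A further modification, with ``ghost'' arms,
removes a factor $\log K$. This suggests a question:
\begin{center}
\textbf{\textit{How much of this machinery does the theorem need?}}
\end{center}

\begin{table}[t]
\caption{Ingredients of the two proofs of \eqref{eq:main}.}
\label{table:comparison}
\begin{center}
\small
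\begin{tabular}{lll}
\hline
 & \citet{slam2025} & This paper\\
\hline
Switching tests & three & one\\
Confidence intervals & two families & one family, with a common width\\
Eliminated arms & phases and error counters & formula \eqref{eq:rule}\\
Late samples & probability banks & used on arrival\\
Removing $\log K$ & modified algorithm & the factor does not arise\\
Adversarial analysis & tail bounds, induction over phases & one expectation\\
\hline
\end{tabular}
\end{center}
\end{table}

\textbf{Our contributions.} We prove \eqref{eq:main} without these devices (see
Table~\ref{table:comparison}). We do so with a different algorithm, and make no new
claim about Delayed SAPO. The assumptions are unchanged: the learner knows only $K$ and
$T$, and there may be several optimal arms. The proof rests on three observations.
\begin{itemize}
\item If we switch to \ALG{} when the importance-weighted estimate of the regret
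exceeds a threshold, then the adversarial bound holds \emph{for any positive sampling
probabilities}. All the remaining work concerns i.i.d.\ losses.
\item The probability of an eliminated arm can be read off the running maximum of a
random walk. The walk reaches each new height for the first time only once, so the
effect of delay is confined to one extra term in a variance bound.
\item Successive elimination with a slightly enlarged margin already has delay cost
$O(\smax\Davg)$. To see this, it is enough to group arms by their gaps in the analysis.
\end{itemize}

\subsection{Additional related work}

\textbf{Delayed MAB with stochastic losses.} Successive elimination \citep{evendar2006}
was analyzed under stochastic delays by \citet{lancewicki2021}. We borrow from
\citet{slam2025} the idea that an enlarged elimination margin, together with Markov's
inequality, gives a dependence on $\Davg$. The dyadic gap classes in our analysis play
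the role of the ``elimination points'' in their algorithm. More recently,
\citet{szm2026} obtained additive delay terms for stochastic linear bandits.

\textbf{Delayed MAB with adversarial losses.} \citet{zimmert2020} attain the optimal
regret with no prior knowledge of the delays. Like \citet{slam2025}, we use their
algorithm as \ALG{} in a final corollary. It plays no part in the proof of
\eqref{eq:main}.

\textbf{BoBW without delays.} The plan of eliminating, resampling and switching is due
to \citet{bubeck2012}. From the SAPO algorithm of \citet{auer2016} we take three ideas:
freezing estimates of the mean and the gap at elimination, sampling an arm more when it
looks too good, and using the negative regret accumulated against it as slack.
Exploration rates inversely proportional to time and to a squared gap estimate appear
in EXP3++ \citep{seldin2014,seldin2017}, and implicitly in Tsallis-INF
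\citep{zimmert2021}. Tests that compare the learner's loss with an estimated benchmark
are used, alongside other tests, by \citet{auer2016} and \citet{lee2021}. The form of
our threshold follows \citet{slam2025}.

\section{Settings}

There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$ the learner draws an arm $a_t$
from a distribution $p_t$ and incurs the loss $\ell_t(a_t)$, where $\ell_t\in[0,1]^K$.
It is shown $(t,\ell_t(a_t))$ at the end of round $t+d_t$. The delays $d_t$ are
arbitrary nonnegative integers, fixed in advance and unknown to the learner. The regret
is
\[
\R_T=\max_{i\in[K]}\ \E\Big[\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(i)\big)\Big].
\]
In the adversarial regime the loss vectors are arbitrary and fixed in advance. In the
stochastic regime they are i.i.d.\ with means $\mu_i$. In that case we write
$\mu^*=\min_i\mu_i$, $\Delta_i=\mu_i-\mu^*$, $\Delta_{\max}=\max_i\Delta_i$ and
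$\Davg=\frac1K\sum_i\Delta_i$, so that $\R_T=\E\sum_t\Delta_{a_t}$.

\textbf{Additional notation.} Let $D=\sum_td_t$, $\sigma(t)=|\{s\le t:s+d_s>t\}|$ and
$\smax=\max_{t\le T}\sigma(t)$. At the start of round $t$ the learner has seen the
rounds in $B(t)=\{s:s+d_s<t\}$. It can therefore compute
\[
\bs_t=\max_{u\le t}\big|[u]\setminus B(u)\big|.
\]
Since $|[u]\setminus B(u)|=\sigma(u-1)+1$, we have $\bs_t\le\bs:=\smax+1$. The
\emph{arrival order} lists the rounds by increasing $s+d_s$, breaking ties by $s$. This
order is deterministic, every $B(t)$ is a prefix of it, and all of $B(s)$ precedes $s$.

\textbf{Notation for the algorithm.} Logarithms are natural. Put
\[
L=4\log T,\qquad \eta=\sqrt{\frac{L}{KT}}\le1,\qquad
Q=\sqrt{KTL}=\eta KT=\frac L\eta,\qquad
\hl_s(i)=\frac{\ell_s(i)\one[a_s=i]}{p_s(i)}.
\]
In round $t$ the algorithm has a set $\A_t$ of active arms, all played with the same
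probability $\pi_t$. Let $n_t=\sum_{s\in B(t)}\pi_s$. If $n_t\ge L$, define
\[
w_t=3\sqrt{\frac L{n_t}},\qquad
\hmu_t(i)=\frac1{n_t}\sum_{s\in B(t)}\ell_s(i)\one[a_s=i],\qquad
\hmu_t^*=\min_{i\in\A_{t-1}}\hmu_t(i).
\]
If $n_t<L$, set $w_t=\infty$. The width $w_t$ is nonincreasing in $t$.

\section{Algorithm}

Algorithm~\ref{alg:main} is successive elimination with two additions: a switching test
and a rule for resampling eliminated arms.

\begin{algorithm}[ht]
\caption{Elimination with resampling}
\label{alg:main}
\begin{algorithmic}[1]
\Require $K$, $T$ and an adversarial algorithm \ALG.
\State $\A_0=[K]$.
\For{$t=1,\dots,T$}
  \If{$\max_{i\in[K]}\sum_{s\in B(t)}\big(\ell_s(a_s)-\hl_s(i)\big)>71Q+43\bs_t$}
    \Comment{Switching test}
    \State Play rounds $t,\dots,T$ with a fresh copy of \ALG, and stop.
  \EndIf
  \State $\A_t=\A_{t-1}$ if $n_t<L$, and otherwise
         $\A_t=\{i\in\A_{t-1}:\hmu_t(i)-\hmu_t^*<3w_t\}$.
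  \State For $i\in\A_{t-1}\setminus\A_t$, record $\tau_i=t$,\ \
         $\theta_i=\hmu_t(i)-w_t$,\ \ $\eps_i=\hmu_t(i)-\hmu_t^*-2w_t$.
  \State For $i\notin\A_t$, set $p_t(i)$ by \eqref{eq:rule}.
  \State For $i\in\A_t$, set
         $p_t(i)=\pi_t:=\big(1-\sum_{j\notin\A_t}p_t(j)\big)/|\A_t|$.
  \State Play $a_t\sim p_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{The switching test.} The test computes the estimated regret on the observed
rounds. Loss estimates are nonnegative, so an unobserved round can add at most $1$ to
this estimate, however small its sampling probabilities were.

\textbf{Resampling eliminated arms.} When arm $i$ is eliminated, we record a lower
confidence bound $\theta_i$ on its mean and a lower confidence bound $\eps_i>0$ on its
gap. The \emph{deficit walk} of arm $i$ starts at $0$ and takes the step
$\theta_i-\hl_s(i)$ for each round $s\ge\tau_i$, in arrival order. It rises when the
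arm looks better than it should. Let $X_t(i)\ge0$ be the greatest height it has reached
using the rounds in $B(t)$. With $m=t-\tau_i+1$, set
\begin{equation}\label{eq:rule}
g_t(i)=\max\Big\{0,\ \eps_i-\frac{X_t(i)}m\Big\},\qquad
p_t(i)=\min\Big\{\frac1K,\ \frac\eta{\eps_i},\ \frac{512}{m\,g_t(i)^2}\Big\},
\end{equation}
where $512/0=\infty$. Thus $g_t(i)$ is the gap estimate, discounted by the worst
deficit so far.

Typically $g_t(i)$ is of order $\eps_i$, and then the last term in \eqref{eq:rule} sums
to $O(\log(T)/\eps_i^2)$. If $g_t(i)$ falls to zero, the arm is played at the rate
$\min\{1/K,\eta/\eps_i\}$. This is high enough to control its loss estimate, and low
enough that using it for all eliminated arms in all rounds would cost only $O(Q)$.

On every loss sequence $\A_t$ is nonempty, all $p_t(i)$ are positive, and
$1/K\le\pi_t\le1/|\A_t|$.

\section{Stochastic analysis}

\begin{theorem}\label{thm:sto}
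On stochastic losses, and for any \ALG, Algorithm~\ref{alg:main} satisfies
\[
\R_T=O\Big(\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}+\smax\Davg\Big).
\]
\end{theorem}

All lemmas in this section concern the algorithm \emph{with switching disabled}. We
bound its regret before and after elimination, and then show that with high probability
the test would not have fired.

All martingales in this section run in arrival order. To justify this, generate $a_s$
from $p_s$ and an independent uniform seed $U_s$, and reveal the pairs $(\ell_s,U_s)$
in arrival order. By induction on $s$, everything computed in round $s$ before drawing
$a_s$ is a function of the pairs indexed by $B(s)$. Given the pairs that precede $s$,
the distribution $p_s$ is therefore fixed, while $(\ell_s,U_s)$ is fresh. In
particular, $\hl_s(i)$ has conditional mean $\mu_i$ and conditional variance at most
$1/p_s(i)$.

\subsection{Good event}

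The first lemma is a union bound over Freedman's inequality. Its proof is in
Appendix~\ref{app:good}.

\begin{lemma}\label{lem:good}
There is an event $G$, of probability at least $1-3/T$, on which the following hold for
all rounds $t$ and arms $i$.
\begin{itemize}
\item[\textup{(G1)}] If $n_t\ge L$ and $i\in\A_{t-1}$, then
$|\hmu_t(i)-\mu_i|\le w_t$.
\item[\textup{(G2)}]
$\sum_{s\in B(t)}(\ell_s(a_s)-\mu^*)\le\sum_{s\le t}\sum_jp_s(j)\Delta_j+2Q$.
\item[\textup{(G3)}] If $1/p_s(i)\le K+\Delta_i/\eta$ for all $s$ in an interval
$I\subseteq[T]$, then $\sum_{s\in B(t)\cap I}(\mu^*-\hl_s(i))\le2Q$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:gaps}
On $G$, every arm $i\in\A_t$ has $\Delta_i\le5w_t$, and every eliminated arm $i$ has
\[
\mu^*+\eps_i\le\theta_i\le\mu_i
\qquad\text{and}\qquad
w_{\tau_i}\le\eps_i\le\Delta_i\le5\eps_i.
\]
\end{lemma}

\begin{proof}
If $i$ is eliminated in round $t$, then (G1) gives $\theta_i\le\mu_i$ and
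$\theta_i-\eps_i=\hmu_t^*+w_t\ge\mu^*$. Hence $\Delta_i\ge\eps_i\ge w_t>0$, so optimal
arms stay active. Consequently, whenever $n_t\ge L$, every $i\in\A_{t-1}$ has
$\Delta_i\le\hmu_t(i)-\hmu_t^*+2w_t$. The right side is below $5w_t$ if $i$ survives,
and equals $\eps_i+4w_t\le5\eps_i$ if it does not.
\end{proof}

\subsection{Regret up to elimination}

\begin{lemma}\label{lem:active}
On $G$, for every $t$ and every $\delta\ge0$,
\[
\sum_{s\le t}\sum_{i\in\A_s}\pi_s\Delta_i
\le\delta T+\sum_{i:\Delta_i>\delta}\frac{900L}{\Delta_i}+42\bs_t\Davg.
\]
\end{lemma}

\begin{proof}
Arms with $\Delta_i\le\delta$ contribute at most $\delta T$. Divide the other arms into
classes $C_x$, for $x=\frac12,\frac14,\dots$, according to $x<\Delta_i\le2x$. Fix a
nonempty class, and let $u\le t$ be the last round in which one of its arms is active.
Lemma~\ref{lem:gaps} gives $w_u>x/5$, so $n_u\le225L/x^2\le900L/\Delta_i^2$ for all
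$i\in C_x$. Over the rounds in $B(u)$, the class thus contributes at most
$\sum_{i\in C_x}900L/\Delta_i$. This leaves the rounds in $[u]\setminus B(u)$, of which
there are at most $\bs_t$.

If $x<10\Davg$, the class contributes at most $2x$ in each of these rounds. Summing
over such $x$ gives at most $40\bs_t\Davg$.

If $x\ge10\Davg$, every arm eliminated by round $u$ has gap at least $w_u>2\Davg$. By
Markov's inequality there are at most $K/2$ such arms, so $\pi_s\le2/K$ for $s\le u$.
The class contributes at most $\frac2K\sum_{i\in C_x}\Delta_i$ per round, and summing
over such $x$ gives at most $2\bs_t\Davg$.
\end{proof}

\subsection{Regret after elimination}

The next lemma is the main step. Each halving of the gap estimate multiplies the
sampling rate by $4$, but has conditional probability at most $1/16$.

\begin{lemma}\label{lem:resample}
Fix an arm $i$ and a round $\tau$. Condition on any outcome of
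$(\ell_s,U_s)_{s\in B(\tau)}$ for which $\tau_i=\tau$ and $\theta_i\le\mu_i$. Then
\[
\E\sum_{t=\tau}^Tp_t(i)\le\frac{3072L}{\eps_i^2}+\frac{2\bs}K.
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Fix $t\ge\tau$, let $m=t-\tau+1$, and for $j\ge0$ put
\[
\bar p=\min\Big\{\frac1K,\frac\eta\eps\Big\},\qquad
x_j=(1-2^{-j})\eps m,\qquad
q_j=\frac{512\cdot4^j}{\eps^2m}.
\]
For $\tau\le s\le t$, the rule \eqref{eq:rule} gives
\begin{equation}\label{eq:levels}
X_t<x_j\ \Longrightarrow\ p_t\le q_j,
\qquad\qquad
X_s\ge x_j\ \Longrightarrow\ p_s\ge\min\{\bar p,q_j\}.
\end{equation}
Indeed, in the first case $g_t>2^{-j}\eps$. In the second, $s-\tau+1\le m$ and hence
$g_s\le2^{-j}\eps$. Let $J$ be the least $j\ge0$ such that $q_j>\bar p$ or $4^j\bs>m$.
We claim that
\begin{equation}\label{eq:tail}
\Pr[X_t\ge x_j]\le16^{-j}\qquad\text{for }0\le j\le J.
\end{equation}

Consider the deficit walk over the rounds in $B(t)$. It has at most $m$ steps. The step
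of round $s$ is at most $1$, has nonpositive conditional mean, and has conditional
variance at most $1/p_s$. Fix $j<J$, and condition on the history up to the moment when
the walk first reaches height at least $x_j$. Let $u$ be the round at the end of which
that step is observed, with $u=\tau-1$ if $j=0$. The remaining steps are of two kinds.
\begin{itemize}
\item A step with $s>u$ has $X_s\ge x_j$, so $p_s\ge q_j$ by \eqref{eq:levels}.
\item A step with $s\le u$ has $s\notin B(u)$, so there are at most $\bs$ of these.
Each has $p_s\ge q_0$, because $X_s\ge0=x_0$.
\end{itemize}
The conditional variances of the remaining steps therefore sum to at most
\[
\frac m{q_j}+\frac{\bs}{q_0}=\frac{m+4^j\bs}{q_j}\le\frac{2m}{q_j}.
\]
Let $h=(x_{j+1}-x_j)/2=2^{-j}\eps m/4$, and note that $h^2=32m/q_j\ge1$. The walk is
now at height at most $x_j+1$, so to reach $x_{j+1}$ it must climb at least
$2h-1\ge h$. Centering the steps can only raise the walk. By Kolmogorov's inequality
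(Lemma~\ref{lem:martingale}(b)), such a climb has probability at most
$(2m/q_j)/h^2=1/16$. This proves \eqref{eq:tail}.

Combining \eqref{eq:levels}, \eqref{eq:tail} and $p_t\le\bar p$, we get
\[
\E\,p_t\le\sum_{j<J}16^{-j}q_{j+1}+16^{-J}\bar p
=4q_0\sum_{j<J}4^{-j}+16^{-J}\bar p.
\]
If $q_J>\bar p$, the last term is at most $4^{-J}q_0$. Otherwise $4^J\bs>m$, and it is
at most $\frac1K\min\{1,\bs^2/m^2\}$. In both cases
\[
\E\,p_t\le6q_0+\frac1K\min\Big\{1,\frac{\bs^2}{m^2}\Big\}.
\]
Now sum over $m$, using $6q_0=3072/(\eps^2m)$, $\sum_{m\le T}1/m\le L$ and
$\sum_{m\ge1}\min\{1,\bs^2/m^2\}\le2\bs$.
\end{proof}

\subsection{No switch on the good event}

\begin{lemma}\label{lem:noswitch}
On $G$, we have $\sum_{s\in B(t)}(\ell_s(a_s)-\hl_s(i))\le71Q+43\bs_t$ for all $t$
and $i$.
\end{lemma}

\begin{proof}
We compare both the learner and arm $i$ with $\mu^*$. By Lemma~\ref{lem:active} with
$\delta=30\sqrt{KL/T}$, active arms contribute at most $60Q+42\bs_t$ to the double sum
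in (G2). An eliminated arm $j$ has $p_s(j)\Delta_j\le\eta\Delta_j/\eps_j\le5\eta$, so
eliminated arms contribute at most $5\eta KT=5Q$. Hence
\[
\sum_{s\in B(t)}(\ell_s(a_s)-\mu^*)\le67Q+42\bs_t.
\]

It remains to show that $\sum_{s\in B(t)}(\mu^*-\hl_s(i))\le4Q+\bs_t$. Call round $s$
\emph{safe} if $i\in\A_s$ or $g_s(i)=0$. A safe round has
$1/p_s(i)\le K+\Delta_i/\eta$, by $\pi_s\ge1/K$ in the first case and by
$\eps_i\le\Delta_i$ in the second. If all rounds up to $t$ are safe, (G3) finishes the
proof.

Otherwise let $u\le t$ be the last unsafe round, and put $I=[\tau_i,u]$ and $m=|I|$.
The intervals $[1,\tau_i-1]$ and $[u+1,t]$ consist of safe rounds, so by (G3) they
contribute at most $4Q$ together. Since $g_u(i)>0$, we have $X_u(i)<\eps_im$. Using
$\hl_s(i)\ge0$, and $0\le\mu^*+\eps_i\le\theta_i\le1$ from Lemma~\ref{lem:gaps},
\begin{align*}
\sum_{s\in B(t)\cap I}\hl_s(i)\ \ge\sum_{s\in B(u)\cap I}\hl_s(i)
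&\ge\theta_i\,|B(u)\cap I|-X_u(i)\\
&\ge\theta_i(m-\bs_t)-\eps_im\ \ge\ \mu^*m-\bs_t.
\end{align*}
So $I$ contributes at most $\bs_t$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:sto}]
Run the algorithm with and without switching on the same losses and seeds. By
Lemma~\ref{lem:noswitch} the two runs coincide on $G$. Their regrets thus differ by at
most $T\Delta_{\max}\Pr[G^c]\le3\Delta_{\max}$.

Without switching, the regret is $\E\sum_t\sum_ip_t(i)\Delta_i$, and $G^c$ contributes
at most $3\Delta_{\max}$ to it. On $G$, Lemma~\ref{lem:active} with $t=T$ and
$\delta=0$ covers the active arms. For the eliminated arms, fix $i$ with $\Delta_i>0$.
Let $H_i$ be the event that $i$ is eliminated with $\theta_i\le\mu_i$ and
$\eps_i\ge\Delta_i/5$. By Lemma~\ref{lem:gaps}, $H_i$ holds whenever $G$ holds and $i$
is eliminated. Moreover, $H_i\cap\{\tau_i=\tau\}$ is determined by
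$(\ell_s,U_s)_{s\in B(\tau)}$. So Lemma~\ref{lem:resample} gives
\[
\Delta_i\,\E\Big[\one_G\sum_{t:\,i\notin\A_t}p_t(i)\Big]
\le\Delta_i\,\E\Big[\one_{H_i}\sum_{t:\,i\notin\A_t}p_t(i)\Big]
\le\frac{76800L}{\Delta_i}+\frac{2\bs\Delta_i}K.
\]
Altogether,
\[
\R_T\le\sum_{i:\Delta_i>0}\frac{77700L}{\Delta_i}+44(\smax+1)\Davg+6\Delta_{\max}.
\]
The theorem follows because $\Davg\le\Delta_{\max}\le\sum_{i:\Delta_i>0}1/\Delta_i$.
\end{proof}

\begin{remark}
As in \citet{slam2025}, one may replace $\smax$ by $\E[d]$ when the delays are i.i.d.\
and independent of the losses. In that case $\sigma(t)$ is a sum of independent
indicators with total mean at most $\E[d]$, so $\E e^{\sigma(t)}\le e^{2\E[d]}$.
Jensen's inequality gives $\E\smax\le\log\sum_t\E e^{\sigma(t)}\le2\E[d]+\log T$. Now
apply Theorem~\ref{thm:sto} conditionally on the delays. Its first term absorbs
$\Davg\log T$.
\end{remark}

\section{Adversarial analysis}

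\begin{theorem}\label{thm:adv}
Let $R_{\ALG}\ge0$ bound the regret of \ALG{} on rounds $r,\dots,T$, for every starting
round $r$. On adversarial losses, Algorithm~\ref{alg:main} satisfies
\[
\R_T\le71Q+44\bs+R_{\ALG}=O\big(\sqrt{KT\log T}+\smax+R_{\ALG}\big).
\]
\end{theorem}

\begin{proof}
Fix an arm $i$. Let $\bar T\ge1$ be the last round played before the switch, with
$\bar T=T$ if there is no switch. The test did not fire in round $\bar T$. It omitted
at most $\bs$ of the rounds $s\le\bar T$, and each of these has
$\ell_s(a_s)-\hl_s(i)\le1$. So on every run
\[
\sum_{s\le\bar T}\big(\ell_s(a_s)-\hl_s(i)\big)\le71Q+44\bs.
\]
The event $\{s\le\bar T\}$ is determined before $a_s$ is drawn, and on this event
$p_s(i)>0$. Hence $\E\sum_{s\le\bar T}\hl_s(i)=\E\sum_{s\le\bar T}\ell_s(i)$, and the
expected regret against $i$ up to round $\bar T$ is at most $71Q+44\bs$. Conditionally
on $\bar T$, the later rounds add at most $R_{\ALG}$.
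\end{proof}

To express the bound through the total delay, let $D_{\bar S}=\sum_{t\notin S}d_t$ for
$S\subseteq[T]$. The following observation is from \citet{slam2025}. We include a proof
for completeness.

\begin{lemma}\label{lem:sigma}
For every $S\subseteq[T]$ we have $\smax\le|S|+\sqrt{2D_{\bar S}}$.
\end{lemma}

\begin{proof}
Suppose $k$ rounds outside $S$ are outstanding at the end of round $t$. Each such round
$s$ has $d_s\ge t-s+1$, and these lower bounds are distinct positive integers. Thus
$D_{\bar S}\ge k^2/2$.
\end{proof}

Theorem 2 of \citet{zimmert2020} gives an algorithm that needs no knowledge of the
horizon or the delays and has regret at most
\[
4\sqrt{KT}+10\max\Big\{2\log K,\
\min_{S\subseteq[T]}\big(|S|+\sqrt{D_{\bar S}\log K}\big)\Big\}.
\]
This expression does not increase when we pass to a suffix of the rounds, so it is a
valid $R_{\ALG}$. Theorem~\ref{thm:adv} and Lemma~\ref{lem:sigma} now give the
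following.

\begin{corollary}
With this choice of \ALG, the regret of Algorithm~\ref{alg:main} on adversarial losses
is
\[
O\Big(\sqrt{KT\log T}+\min_{S\subseteq[T]}\big\{|S|+\sqrt{D_{\bar S}\log K}\big\}\Big).
\]
In particular it is $\widetilde O(\sqrt{KT}+\sqrt D)$.
\end{corollary}

\section{Discussion}

The proof is short because the algorithm tests only the quantity that we need to bound.
In the analyses of SAPO and Delayed SAPO, rare runs with large regret are balanced
explicitly against runs with negative regret. Here the unbiasedness of $\hl$ does that
balancing. What remains is to keep the estimated regret small on i.i.d.\ losses using
few samples, and the rule \eqref{eq:rule} achieves this.

We have not optimized the constants. As in \citet{slam2025}, the horizon must be known,
and the adversarial bound has an extra factor $\sqrt{\log T}$ on $\sqrt{KT}$. Our
argument does not settle their question of whether a single regularized-leader
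algorithm, with no switch, can attain \eqref{eq:main}.

\appendix

\section{General lemmas}

We use a standard form of the inequality of \citet{freedman1975}, and Kolmogorov's
maximal inequality.

\begin{lemma}\label{lem:martingale}
Let $Y_1,\dots,Y_N$ be martingale differences, let $M_n=\sum_{k\le n}Y_k$, and let
$V_n$ be the sum of the conditional variances of $Y_1,\dots,Y_n$.
\begin{itemize}
\item[\textup{(a)}] If all $Y_k\le1$ and $\lambda\in(0,1]$ is fixed, then with
probability at least $1-e^{-L}$ we have $M_n\le\lambda V_n+L/\lambda$ for all $n$.
\item[\textup{(b)}] If $V_N\le V$ almost surely, then
$\Pr[\max_nM_n\ge h]\le V/h^2$ for every $h>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\lambda M_n-\lambda^2V_n)$ is a
nonnegative supermartingale starting at $1$. It reaches $e^L$ with probability at most
$e^{-L}$, which is (a). Part (b) is Doob's maximal inequality for the submartingale
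$M_n^2$, together with $\E M_N^2=\E V_N\le V$.
\end{proof}

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

We apply Lemma~\ref{lem:martingale}(a) in arrival order. Every $B(t)$ is a prefix of
this order, so each application covers all $t$ at once.

For (G1), take $Y_s=\pm\big(\ell_s(i)\one[a_s=i]-p_s(i)\mu_i\big)$, whose conditional
variance is at most $p_s(i)$. Use $\lambda=\sqrt{L/k}$ for each integer $k\in[L,T]$. If
$i\in\A_{t-1}$, then $p_s(i)=\pi_s$ for all $s\in B(t)$. If also $n_t\ge L$, the choice
$k=\lceil n_t\rceil\le2n_t$ gives
\[
n_t\,|\hmu_t(i)-\mu_i|\le\lambda n_t+L/\lambda\le2\sqrt{Lk}\le3\sqrt{Ln_t}.
\]

For (G2), take $Y_s=\ell_s(a_s)-\sum_jp_s(j)\mu_j$ and $\lambda=\eta$. The conditional
variances are at most $1$, so $\sum_{s\in B(t)}Y_s\le\eta T+L/\eta\le2Q$.

For (G3), take $Y_s=\one[s\in I]\,(\mu_i-\hl_s(i))\le1$ and $\lambda=\eta$, for each
arm $i$ and each interval $I$. Whenever $1/p_s(i)\le K+\Delta_i/\eta$ on $I$, we obtain
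\[
\sum_{s\in B(t)\cap I}\big(\mu_i-\hl_s(i)\big)
\le\eta\sum_{s\in B(t)\cap I}\frac1{p_s(i)}+\frac L\eta
\le\Delta_i\,|B(t)\cap I|+2Q.
\]
Subtracting $\Delta_i\,|B(t)\cap I|$ from both sides gives (G3).

There are at most $2KT+1+KT^2\le3T^3$ applications, and each fails with probability at
most $e^{-L}=T^{-4}$. Let $G$ be the event that none of them fails. \qed

\end{document}
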